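\documentclass{amsart}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\kN}{k_{\rm NCM}}
\newcommand{\kC}{k_{\rm CM}}
\newcommand{\gK}{g_{\rm KS}}
\newcommand{\bA}{\mathbf A}

\begin{document}

\begin{center}
\textbf{How many sites does `No Common Mechanism' cost?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}

Steel showed that tree topology can be estimated consistently under the Jukes--Cantor model even when every site has its own branch lengths (`no common mechanism', NCM). He left open whether this takes much longer sequences than usual. We answer the question for the symmetric model on $r\ge3$ states, with $n$ species and branch lengths in $[f,g]$. If $g$ is below the Kesten--Stigum length $\gK$, then order $f^{-2}\log n$ sites are necessary and sufficient, exactly as for identically distributed sites. If $g>\gK$, the requirement is either of order $\log n$ or, up to logarithmic factors, $n^{4(g/\gK-1)}$, according to whether ancestral states can be estimated. In the second case it is essentially at least the square of the requirement under a common mechanism, however narrow the interval $[f,g]$ may be. With two states and $g>\gK$, no polynomial number of sites is enough.

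\section{Introduction}

In a no common mechanism (NCM) model, the sites of an alignment share a tree but not its branch lengths \citep{tuf}. Each new site brings new parameters, so it is natural to fear statistical inconsistency (`SIN'). The main theorem of \citet{sin} shows that the outcome depends on the model. No method is consistent for the symmetric two-state model. For the Jukes--Cantor model, a method based on linear invariants is consistent (Theorem 1, parts (i) and (ii), of that paper).

Consistency does not say how much data is needed. The signal guaranteed in Steel's proof is exponentially small in the number $n$ of species, so the sequence length that can be read from the proof is exponential in $n$. In Section 5 of his paper, Steel raises the possibility that NCM Jukes--Cantor data really do need far more sites than common mechanism (CM) data with comparable bounds on the branch lengths. Is this so? Does it depend on the bounds? And is a little variation between sites less costly than a lot?

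Theorem~\ref{main} replaces consistency by upper and lower bounds on sequence length that hold over all binary trees. For short branches, NCM costs at most a constant factor. For long branches it at least doubles the exponent of $n$, and the resulting exponent does not depend on how much the branch lengths are allowed to vary. The same construction gives a quantitative counterpart to the negative result for two states.

We first review earlier work and set out the model. We then state the theorem, describe a method that attains its upper bounds, and compare the NCM and CM settings. The proofs are in the Appendix.

\section{What is known, with and without a common mechanism?}

Under a common mechanism with bounded branch lengths, polynomially many sites suffice \citep{essw}. For long branches, polynomially many are also needed \citep{mos03,mos04}. Below the Kesten--Stigum length, $O(\log n)$ sites suffice. This was proved by \citet{mos04} for balanced trees, and by \citet{dmr} for general trees with discretized branch lengths; see also \citet{mhr}, and \citet{rs} for maximum likelihood. For large alphabets, logarithmic length can persist beyond the Kesten--Stigum length \citep{mrs}. All of these results assume that the sites share their branch lengths.

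When they do not, most of what is known concerns identifiability. The linear invariants of \citet{lake} survive arbitrary mixing on one tree; they were developed further by \citet{sf}, \citet{sv} and \citet{cs}. With two states, mixtures on different trees can coincide \citep{ms,sv}. Polynomial sequence-length bounds are available for generic mixtures with a bounded number of components \citep{mr12} and for rates-across-sites models \citep{mr13}. These do not cover branch lengths chosen freely for each edge at each site. We know of no published sub-exponential bound for the finite-state NCM model, and no lower bound that separates its requirement from the CM one when $r\geq3$.

Our upper bounds use three existing ideas: Lake-type invariants, recursive majority estimates of ancestral states \citep[Theorem 4.1]{mos04}, and tests built on subtrees common to two competing trees \citep{rs}. The logarithmic-length methods above estimate distances, or compare correlations, along a tree with one set of branch lengths. We replace this step by a combinatorial lemma that needs no distances. The main new ingredient in the lower bounds is a way of accumulating many tiny fluctuations in branch length, so that two trees agree exactly on all small sets of leaves.

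\section{Sequence length and ancestral states}

\subsection{The $N_r$ model}

Let $T$ be an unrooted binary tree with $n\ge4$ labelled leaves. We use the random cluster description of the symmetric $r$-state model $N_r$. An edge of length $t$ is \emph{open} with probability $e^{-t}$, which we call its \emph{retention}, independently of the other edges. Each component of the open edges (a \emph{cluster}) receives an independent uniform state from $\{1,\dots,r\}$. The site pattern consists of the states at the leaves. The Jukes--Cantor model is $N_4$, and there length $t$ corresponds to $3t/4$ expected substitutions.

Fix $0<f<g<\infty$ and put
\[
\theta=e^{-g},\qquad \gK=\tfrac12\log 2,\qquad \alpha=g/\gK-1,
\qquad\text{so that}\quad 2\theta^2=2^{-\alpha}.
\]

\subsection{CM and NCM sequence lengths}

Under NCM--$N_r$ the sites evolve independently on $T$, and each edge at each site has an arbitrary length in $[f,g]$. Under CM--$N_r$ the length of each edge is the same at all sites.

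Let $\kN(n)$ be the least $k$ for which some method, given $k$ sites, returns $T$ with probability at least $3/4$ for every $T$ and every NCM choice of lengths. We set $\kN(n)=\infty$ if there is no such $k$. The method may depend on $r,f,g$. Define $\kC(n)$ in the same way. Clearly $\kC(n)\le\kN(n)$.

\subsection{Estimating a root state without knowing the branch lengths}\label{anc}

Let $A$ be a rooted binary tree, possibly a single leaf. An \emph{estimator} for $A$ is a randomized rule that turns the pattern on the leaves of $A$ into a state $Y$, and that commutes with permutations of the states. By symmetry, for given branch lengths there is a number $\eta$, the \emph{accuracy}, with
\begin{equation}\label{channel}
\PP(Y=y\mid\text{root state }x)=\eta\,\mathbf 1\{x=y\}+\frac{1-\eta}{r}.
\end{equation}
If $\eta\ge0$, then $Y$ behaves as the state at the end of one extra edge with retention $\eta$, attached to the root of $A$. Define
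\[
\eta(A)=\max_{\text{estimators}}\ \min_{\text{lengths in }[f,g]}\eta,
\qquad
a_h=\min\{\eta(A):A\text{ has at most }2^h\text{ leaves}\}.
\]
The extrema are attained, by compactness. We have $a_0=1$, and $a_h$ is non-increasing. Reporting the state of a shallowest leaf shows that $a_h\ge\theta^h$.

\medskip
\noindent{\bf Definition:} The interval $[f,g]$ is \emph{recoverable} if $\lim_{h\to\infty}a_h>0$.
\medskip

Consider the complete binary tree of depth $h$ with every length equal to $g$. One says that \emph{non-reconstruction} holds if the expected variational distance between the posterior law of the root state and the uniform law tends to $0$ as $h$ grows. Non-reconstruction implies that $[f,g]$ is not recoverable. It holds in the following cases:
\begin{itemize}
\item[(N1)] for every $r$ when $g>\log2$, since the root cluster contains a leaf with probability at most $(2\theta)^h$;
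\item[(N2)] for $r=2$ when $g\ge\gK$ \citep{brz};
\item[(N3)] for $r=3$ and $r=4$ when $g\ge\gK$, by the recent preprints \citet{oa3,oa4}. The four-state proof is computer assisted.
\end{itemize}
Theorem~\ref{main} does not use (N3).

\section{Sequence length in the NCM setting}

\subsection{How many sites are needed?}

In the following result, $c$ and $C$ are positive constants that do not depend on $n$, and the inequalities hold for all sufficiently large $n$.

\begin{theorem}\label{main}
Let $0<f<g<\infty$.
\begin{itemize}
\item[{\rm i.}] {\rm[{\bf Short branches}]} If $r\ge3$ and $g<\gK$, then $[f,g]$ is recoverable, and
\[
c\,f^{-2}\log n\le\kC(n)\le\kN(n)\le C f^{-2}\log n,
\]
where $c$ and $C$ depend only on $r$ and $g$.
\item[{\rm ii.}] {\rm[{\bf A dichotomy for long branches}]} Let $r\ge3$ and $g>\gK$. If $[f,g]$ is recoverable, then $c\log n\le\kN(n)\le C\log n$. Otherwise,
\[
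c\,n^{4\alpha}\le\kN(n)\le n^{4\alpha}(\log n)^C.
\]
\item[{\rm iii.}] {\rm[{\bf The boundary}]} If $r\ge3$ and $g=\gK$, then $\kN(n)\le\exp(C\sqrt{\log n})$.
\item[{\rm iv.}] {\rm[{\bf Two states}]} If $r=2$ and $g>\gK$, then $\kN(n)/n^p\to\infty$ for every $p$.
\end{itemize}
\end{theorem}

The second alternative in part (ii) holds for every $r\geq3$ when $g>\log2$, by (N1). For DNA, (N3) settles which alternative holds for all $g>\gK$.

\begin{corollary}\label{jc}
For the NCM Jukes--Cantor model, and for NCM--$N_3$, every $0<f<g$ satisfies
\[
\lim_{n\to\infty}\frac{\log\kN(n)}{\log n}=4\max\{0,\ g/\gK-1\}.
\]
\end{corollary}

For the Jukes--Cantor model, $\gK$ is about $0.26$ expected substitutions per site.

\subsection{A method that attains the upper bounds}\label{method}

A \emph{clade} of $T$ is one of the two components left by deleting an edge, rooted at its end of that edge. A \emph{quadruple} $\bA=(A_1,A_2,A_3,A_4)$ is an ordered list of four rooted leaf-labelled binary trees with disjoint leaf sets.

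Suppose that the $A_i$ are clades of $T$. They are then vertex-disjoint. We say that $T$ \emph{displays} $\bA$ if the path joining the roots of $A_1$ and $A_2$ is disjoint from the path joining the roots of $A_3$ and $A_4$. If, moreover, each of these two paths has at most four edges, then $\bA$ is \emph{short} in $T$. The two paths may be far from each other.

Let $r\ge3$. Write $\kappa(x,y)=(r\mathbf 1\{x=y\}-1)/(r-1)$ and $\kappa_{ij}=\kappa(y_i,y_j)$, and set
\[
W(y_1,y_2,y_3,y_4)=\kappa_{12}\kappa_{34}-\tfrac12(\kappa_{13}\kappa_{24}+\kappa_{14}\kappa_{23}).
\]
For every rooted tree $A$, fix an estimator that attains $\eta(A)$. At a given site, let $Y_i$ be the resulting estimate for $A_i$. The \emph{score} of $\bA$ at that site is the average of $W(Y_1,\dots,Y_4)$ over independent randomizations of the four estimators. It is a function of the site pattern and lies in $[-2,2]$. Put
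\begin{equation}\label{signal}
s=\frac{r-2}{r-1}\,\theta^8(1-e^{-f})\,a_h^4,\qquad h=\lceil\log_2n\rceil,
\end{equation}
and call $\bA$ \emph{supported} if its mean score over the sites exceeds $s/2$. A tree is \emph{accepted} if, among the quadruples of its own clades,
\begin{itemize}
\item[(A1)] every supported quadruple is displayed, and
\item[(A2)] every short quadruple is supported.
\end{itemize}
The method returns the accepted tree, if there is one.

The key fact is that two different trees are never both accepted, whatever the data (Lemma~\ref{unique}). So it is enough to show that the true tree is accepted, and this involves only $O(n^4)$ averages.

For fixed $n$, we may run the method with $f=1/\log k$ and $g=\log\log k$. Then $1/s$ is bounded by a power of $\log k$, and Lemma~\ref{upper} gives consistency on every compact set of branch lengths. This recovers Theorem 1(ii) of \citet{sin}, for every $r\ge3$.

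\section{Measuring the cost of NCM}

To compare the two settings above $\gK$, we need a CM upper bound. The one in \citet[Theorem 1.6]{mos04}, for two states and balanced trees, has exponent $4\alpha+o(1)$, which is too large to separate them. The following benchmark comes from the same acceptance rule.

\begin{proposition}\label{cm}
If $r\ge2$ and $g>\gK$, then $\kC(n)\le n^{2\alpha}(\log n)^C$ for large $n$.
\end{proposition}

Thus, when $r\ge3$, $g>\gK$ and $[f,g]$ is not recoverable,
\[
\kN(n)\ge\kC(n)^2/(\log n)^C.
\]
For example, take Jukes--Cantor branches of at most $\frac34\log 2\approx0.52$ expected substitutions. Up to logarithmic factors, $n^2$ sites suffice under CM, whereas NCM needs $n^4$.

The reason is as follows. The pattern on a deep clade carries information of order $n^{-\alpha}$ about its root state. Under CM, a deep edge can be resolved by comparing clades two at a time. Under NCM, the branch lengths can be arranged so that no two or three of the deep clades reveal anything about that edge. The first useful comparison involves four of them. With two states, the first useful comparison can be made to involve as many clades as we like.

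\section{Concluding comments}

The possibility raised by \citet{sin} does not occur for short branches, and it does occur for long ones. In the latter case, the exponent $4\alpha$ does not depend on $f$. An arbitrarily small amount of variation between sites is as costly, in the exponent, as a large amount. The lower bounds also hold if the sites are drawn independently from a finite mixture on one tree, since that is how we construct them.

Some questions remain. Our method searches over all trees, and we make no claim of polynomial running time. There is a polylogarithmic gap in part (ii), and part (iii) has no matching lower bound. For $r\ge5$, we have not determined which intervals with $\gK\le g\le\log2$ are recoverable.

\section{Appendix: Technical details}

Lemmas~\ref{unique}--\ref{rates} give the upper bounds in Theorem~\ref{main}, and Lemmas~\ref{fano}--\ref{lower} give the lower bounds. A \emph{cherry} is a pair of leaves with a common neighbour.

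\begin{lemma}\label{unique}
Whichever quadruples are declared to be supported, at most one binary tree on a given set of leaves satisfies {\rm(A1)} and {\rm(A2)}.
\end{lemma}

\begin{proof}
Let $T\ne T'$. As long as the two trees have a common cherry, replace it in both by a single new leaf. The trees stay different. So we end with trees $S$ and $S'$ on the same $m\ge4$ leaves, with no common cherry. Each remaining leaf stands for a clade common to $T$ and $T'$, and $S$ and $S'$ are obtained by pruning these clades back to their roots. Let $\gamma$ and $\gamma'$ be the numbers of cherries of $S$ and $S'$. By symmetry we may assume $\gamma'\ge\gamma$.

Let $\{a,b\}$ be a cherry of $S'$. The path from $a$ to $b$ in $S$ has at least three edges. Let $v_a$ be the neighbour of $a$ in $S$, and let $H_a$ be the subtree that hangs off this path at $v_a$. Root $H_a$ at the neighbour $u_a$ of $v_a$. Call $a$ \emph{bad} if $H_a$ has no leaf at depth $0$, $1$ or $2$. Make the same definitions for $b$.

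If $a$ is bad, then $u_a$ is an interior vertex of $S$ that is adjacent to no leaf. Moreover, $a$ is the only leaf at distance two from $u_a$. Indeed, $H_a$ contains no such leaf, and the third neighbour of $v_a$ is an interior vertex of the path to $b$. So $a\mapsto u_a$ is injective on bad leaves.

Of the $m-2$ interior vertices of $S$, exactly $\gamma$ are adjacent to two leaves and $m-2\gamma$ are adjacent to one. This leaves $\gamma-2$ that are adjacent to none. Hence there are at most $\gamma-2<\gamma'$ bad leaves. The cherries of $S'$ are disjoint, so one of them, $\{a,b\}$, contains no bad leaf.

Choose leaves $a'\in H_a$ and $b'\in H_b$ at depth at most two. In $S$, the path from $a$ to $a'$ and the path from $b$ to $b'$ are disjoint, and each has at most four edges. In $S'$ these two paths meet, because $\{a,b\}$ is a cherry. So the quadruple of common clades corresponding to $(a,a',b,b')$ is short in $T$ and is not displayed by $T'$. If it is supported, then $T'$ fails (A1). If it is not, then $T$ fails (A2).
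\end{proof}

The next lemma is a form of Lake's invariant \citep{lake,sv,cs}.

\begin{lemma}\label{inv}
Let $Y_1,\dots,Y_4$ be the leaf states of an $N_r$ process on a quartet tree, with pendant retentions $p_1,\dots,p_4$ and interior retention $z$. Put
\[
w=\frac{r-2}{r-1}\,p_1p_2p_3p_4(1-z).
\]
Then $\EE W(Y_1,\dots,Y_4)$ equals $w$ if the tree is $12|34$, and equals $-w/2$ otherwise.
\end{lemma}

\begin{proof}
Condition on the set of open edges. If a pendant edge is closed, the state at that leaf is uniform and independent of the others. Since $\sum_x\kappa(x,y)=0$, every term of $W$ then has mean zero. If all five edges are open, then $W=0$.

If only the interior edge is closed, the two cherries receive independent uniform states $U$ and $V$, and $\EE\kappa(U,V)^2=1/(r-1)$. In this case $W=1-\kappa(U,V)^2$ for the tree $12|34$, and $W=-\frac12(1-\kappa(U,V)^2)$ for the other two trees.
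\end{proof}

\begin{lemma}\label{upper}
Let $r\ge3$ and $0<\delta<1$, and let $s$ be given by \eqref{signal}. If
\[
k\ge32\,s^{-2}\log(512\,n^4/\delta),
\]
then the method of Section~\ref{method} returns $T$ with probability at least $1-\delta$, for every NCM choice of lengths in $[f,g]$.
\end{lemma}

\begin{proof}
Fix a site and a quadruple $\bA$ of clades of $T$. At this site the four estimators have accuracies $\eta_i\in[a_h,1]$. Given the states at the roots of the clades, the estimates are independent and satisfy \eqref{channel}. They are therefore the leaf states of an $N_r$ process on the quartet tree that $T$ induces on the four roots, with the $i$th pendant retention multiplied by $\eta_i$.

By Lemma~\ref{inv}, the expected score is at most $0$ if $T$ does not display $\bA$. If $\bA$ is short, then $p_1p_2p_3p_4\ge\theta^8a_h^4$ and $z\le e^{-f}$, so the expected score is at least $s$. These statements hold at every site, although the $\eta_i$ vary from site to site.

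Scores at different sites are independent and lie in $[-2,2]$. By Hoeffding's inequality, the mean score differs from its expectation by $s/2$ or more with probability at most $2\exp(-ks^2/32)$. The tree $T$ has fewer than $4n$ clades, and so fewer than $256n^4$ quadruples of clades. Hence $T$ is accepted with probability at least $1-\delta$. By Lemma~\ref{unique}, no other tree is then accepted.
\end{proof}

The following recursion adapts the majority estimate of \citet[Theorem 4.1]{mos04} to $r$ states and arbitrary tree shapes. We need its dependence on the block depth $\ell$ to be explicit.

\begin{lemma}\label{rec}
There is $c_0\in(0,1]$, depending only on $r\ge2$ and $g$, such that for all $h\ge0$ and $\ell\ge1$,
\[
a_{h+\ell}\ge c_0\min\bigl\{(\theta/2)^\ell,\ (\sqrt2\,\theta)^\ell a_h\bigr\}.
\]
\end{lemma}

\begin{proof}
The \emph{plurality} of $N$ states is a most frequent one, with ties broken uniformly. We use two of its properties.

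First, changing an input to $x$ cannot lower the probability that the output is $x$.

Second, if one input is $x$ and the others are independent and uniform, then the output is $x$ with probability at least $1/r+c_r/\sqrt N$, for a constant $c_r>0$. To see this, take all $N$ inputs to be independent and uniform. By symmetry, the probability in question is the probability that the output equals the first input. This is the expected largest count divided by $N$. The largest count is at least $N/r+(B-N/r)^+$, where $B$ is the count of state $1$. Finally, $\EE(B-N/r)^+$ is positive for each $N$, and is of order $\sqrt N$ by the central limit theorem.

Now let $A$ have at most $2^{h+\ell}$ leaves. If it has a leaf at depth at most $\ell$, then reporting that leaf has accuracy at least $\theta^\ell$, and we are done. Otherwise there are $N=2^{\ell+1}$ vertices at depth $\ell+1$. At least half of the subtrees rooted at them have at most $2^h$ leaves. Apply an optimal estimator to each of the $N$ subtrees, obtaining $Y_1,\dots,Y_N$. For any lengths in $[f,g]$, their accuracies $\eta_i\geq 0$ satisfy
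\[
\sigma:=\sum_i\eta_i\ge2^\ell a_h.
\]
Our estimator reports a uniformly chosen $Y_i$ with probability $1/2$, and the plurality of the $Y_i$ otherwise. The first rule has accuracy at least $\theta^{\ell+1}\sigma/N$.

For the second rule, regard each $Y_i$ as the end of an extra edge of retention $\eta_i$, attached to the top $\ell+1$ levels of $A$. Condition on the open edges and on the root state $x$. If the root cluster were given a fresh uniform state, the plurality would be uniform. So, by the first property, the plurality equals $x$ with probability at least $1/r$. In particular, its accuracy is non-negative.

Let $E_i$ be the event that the path from the root to $Y_i$ is open and that the other $N-1$ extra edges are closed. These events are disjoint, and the second property applies on each of them. If $\sigma\le1/2$, then
\[
\PP(E_i)\ge\theta^{\ell+1}\eta_i\prod_{j\ne i}(1-\eta_j)\ge\theta^{\ell+1}\eta_i/2,
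\]
so the plurality has accuracy at least $c_r\theta^{\ell+1}\sigma/(2\sqrt N)$.

Thus the combined estimator has accuracy at least $(\theta/8)(\theta/2)^\ell$ when $\sigma>1/2$. When $\sigma\le1/2$, it has accuracy at least $\frac{c_r\theta}{4\sqrt2}(\sqrt2\,\theta)^\ell a_h$.
\end{proof}

\begin{lemma}\label{rates}
With positive constants depending only on $r$ and $g$, we have for all $h\ge0$:
\[
a_h\ge
\begin{cases}
c&\text{if }g<\gK,\\
e^{-C\sqrt h}&\text{if }g=\gK,\\
(h+2)^{-C}\,2^{-\alpha h/2}&\text{if }g>\gK.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt2\,\theta=2^{-\alpha/2}$. We apply Lemma~\ref{rec} repeatedly, and use the monotonicity of $a_h$.

If $\lambda>1$, choose $\ell$ with $c_0\lambda^\ell\ge1$. By induction, $a_{j\ell}\ge c_0(\theta/2)^\ell$ for all $j$.

If $\lambda=1$, induction gives $a_{j\ell}\ge c_0^j(\theta/2)^\ell$. Take $j=\ell=\lceil\sqrt h\,\rceil$.

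If $\lambda<1$, put $b_h=\min\{1,a_h\lambda^{-h}\}$. For $1\le\ell\le1+\alpha h/3$ we have
\[
a_{h+\ell}\lambda^{-h-\ell}\ge c_0\min\{2^{-3\ell/2+\alpha h/2},\,b_h\}\ge c_0\min\{2^{-3/2},b_h\},
\]
and so $b_{h+\ell}\ge c_0b_h/3$. The first step takes $0$ to $1$. After that, the longest permitted step multiplies $h$ by at least $1+\alpha/3$. Shortening the last step if necessary, we reach any $h$ in $O(\log(h+2))$ steps. Hence $b_h\ge(h+2)^{-C}$.
\end{proof}

The factors $\log n$ and $f^{-2}$ in the next bound are familiar separately \citep{essw,ss}. We include the standard argument for their product.

\begin{lemma}\label{fano}
For large $n$, $\kC(n)\ge cf^{-2}\log n$, where $c>0$ depends only on $r$ and $g$.
\end{lemma}

\begin{proof}
Let $T_0$ be a caterpillar tree. Give length $f$ to $N=\lceil(n-3)/2\rceil$ pairwise non-adjacent interior edges, and length $g$ to all other edges. Let $T_j$ be obtained by a nearest-neighbour interchange across the $j$th of these edges. The trees $T_1,\dots,T_N$ are distinct.

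Consider the states at the far ends of the four edges adjacent to the $j$th edge. Their laws under $T_j$ and $T_0$ agree when that edge is open, so they differ by at most $2f$ in $\ell^1$ norm. Each law gives every outcome probability at least $((1-\theta)/r)^4$. Their $\chi^2$ divergence is therefore at most $Cf^2$.

Given these four states, the leaf pattern has the same law in both trees. So the Kullback--Leibler divergence of one site under $T_j$ from one site under $T_0$ is at most $Cf^2$. By Fano's inequality, identifying $j$ with probability $3/4$ requires $Ckf^2\ge\frac34\log N-\log2$.
\end{proof}

A \emph{mixture} on a tree will mean a finitely supported distribution of branch lengths in $[f,g]$. Given a mixture on a rooted tree, let $\nu_x$ be the law of the leaf pattern when the root state is $x$, and let $\nu$ be the average of the $\nu_x$. Put
\[
D_x=\nu_x/\nu-1,\qquad\chi=\EE_\nu D_x^2.
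\]
Then $-1\le D_x\le r-1$, $\sum_xD_x=0$ and $\EE_\nu D_x=0$. By symmetry, $\chi$ does not depend on $x$. The second half of the next proof is the usual linearization of the reconstruction recursion \citep{jm,sly}.

\begin{lemma}\label{decay}
Suppose that $g>\gK$ and that $[f,g]$ is not recoverable. Then there are constants $m$ and $C$, and for each $h\ge0$ a mixture on a rooted binary tree $B_h$ with $m2^h$ leaves, whose value $\chi_h$ of $\chi$ satisfies $\chi_h\le C2^{-\alpha h}$.
\end{lemma}

\begin{proof}
We first show that $\chi$ can be made arbitrarily small. For a rooted tree $A$, accuracy is affine in the estimator, and affine in the joint law of the root state and the leaf pattern. The estimators form a compact convex set, and so do the joint laws given by mixtures. By the minimax theorem, there is a mixture on $A$ under which every estimator has accuracy at most $\eta(A)$.

Under this mixture, the rule that picks a most probable root state, with uniform tie-breaking, has accuracy $\EE_\nu\max_xD_x/(r-1)$. Therefore
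\[
\chi=\EE_\nu\sum_x\frac{1+D_x}{r}\,D_x\le\EE_\nu\max_xD_x\le(r-1)\eta(A).
\]
Since $[f,g]$ is not recoverable, we can choose $B_0=A$ with $\chi_0$ as small as we please.

Form $B_{h+1}$ by joining two independent copies of the mixture on $B_h$ to a new root, using two edges of length $g$. Let $D_x$ and $D'_x$ refer to the two copies, and take expectations under $\nu\otimes\nu$. Given root state $x$, the leaf pattern has density $L_x=(1+\theta D_x)(1+\theta D'_x)$. The average of these densities is
\[
L=1+\theta^2R\ge(1-\theta)^2,\qquad\text{where } R=\frac1r\sum_yD_yD'_y.
\]
With $U=D_x+D'_x$ and $V=D_xD'_x-R$, we obtain
\[
\chi_{h+1}=\EE\frac{(L_x-L)^2}{L}
=\EE\left[(\theta U+\theta^2V)^2\left(1-\theta^2R+\frac{\theta^4R^2}{L}\right)\right].
\]
The variables $U,V,R$ and $1/L$ are bounded by constants depending only on $r$ and $g$. Both $\EE R^2$ and $\EE V^2$ are $O(\chi_h^2)$. Since the two copies are independent and centred,
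\[
\EE U^2=2\chi_h,\qquad\EE[UV]=0,\qquad\EE[U^2R]=2\EE[D_xD'_xR]=O(\chi_h^2).
\]
Every remaining term is bounded by a constant times $V^2$, $|VR|$ or $R^2$. Hence
\[
\chi_{h+1}\le2\theta^2\chi_h+C_0\chi_h^2,
\]
where $C_0$ depends only on $r$ and $g$.

Choose $B_0$ with $\chi_0\le(1-2\theta^2)/(2C_0)$. Then $\chi_h$ decreases geometrically, so the product $\prod_h(1+C_0\chi_h/(2\theta^2))$ converges. It follows that $\chi_h\le C(2\theta^2)^h=C2^{-\alpha h}$.
\end{proof}

Correlating the lengths of pendant edges is a known way to make one quartet tree imitate another \citep{ms,sv}. It requires a large variation in those lengths. In the next lemma, the effect of a large variation is assembled from many small ones.

\begin{lemma}\label{mimic}
Let $J=3$ if $r\ge3$, and let $J\ge2$ be arbitrary if $r=2$. For any $0<f<g$, there are two different binary trees on the same leaves, and a mixture on each, whose pattern distributions agree on every set of at most $J$ leaves.
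\end{lemma}

\begin{proof}
{\em Two laws for a retention.} Choose $\Lambda>1$ with $4\Lambda/(\Lambda+1)^2=\theta$. Let $\mathcal E=\{1,\dots,J\}$ if $r\ge3$, and let $\mathcal E$ be the set of odd integers in $\{1,\dots,J\}$ if $r=2$. Let $\pi_0$ be the uniform law on $J+1$ distinct points of $[e^{-g},e^{-f}]$.

The Vandermonde matrix of these points is invertible. So, for every sufficiently small $\epsilon>0$, there is a probability law $\pi_1$ on the same points such that, for $0\le j\le J$,
\begin{equation}\label{moments}
\EE_{\pi_1}\zeta^j=
\begin{cases}
(1+\epsilon)\,\EE_{\pi_0}\zeta^j&\text{if }j\in\mathcal E,\\
\EE_{\pi_0}\zeta^j&\text{otherwise}.
\end{cases}
\end{equation}
Take $\epsilon=\Lambda^{1/\ell}-1$ with $\ell$ large.

{\em The trees.} An \emph{arm} consists of a single edge followed by a complete binary tree of depth $\ell-1$. It has $\ell$ levels of edges. In an arm of \emph{type} $t\in\{0,1\}$, all the edges of a level share one retention. This retention is drawn from $\pi_t$, independently for different levels. By \eqref{moments}, the following holds.
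\begin{itemize}
\item[($*$)] Let $F$ be a set of edges in an arm. If the number of edges of $F$ in every level belongs to $\mathcal E$, then the expected product of the retentions over $F$ is $\Lambda$ times larger for type $1$ than for type $0$. If that number always belongs to $\{0,\dots,J\}\setminus\mathcal E$, the expected product does not depend on the type.
\end{itemize}
Attach four arms to a central edge of length $g$. Let $T$ have the arrangement $12|34$, and let $T'$ have the arrangement $13|24$.

Each arm has type $1$ with probability $1/(\Lambda+1)$. On $T$, let $t_1=t_3$ and $t_2=t_4$, with these two values independent. On $T'$, let $t_1=t_2$ and $t_3=t_4$, again with the two values independent. Given the types, the arms are independent. The first two moments of $\Lambda^{t_i}$ are
\[
\mu_1=\frac{2\Lambda}{\Lambda+1},\qquad\mu_2=\Lambda,\qquad\text{so that}\quad\theta\mu_2=\mu_1^2.
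\]

{\em The case $r\ge3$.} The law of the states at up to three leaves is determined by the law of their partition into clusters. That law is in turn determined by the probabilities that each pair, and the triple, lie in one cluster. Each such probability is the expected product of the retentions over the subtree spanning the leaves concerned.

If these leaves lie in one arm, the expectation is the same for $T$ and $T'$, since each type has the same marginal law in both. Otherwise, let $I$ be the set of arms that contain them. The spanning subtree uses one or two edges in every level of each arm in $I$. By ($*$), the expectation is a factor common to $T$ and $T'$, multiplied by $\EE\prod_{i\in I}\Lambda^{t_i}$, and multiplied by $\theta$ if the central edge is used. The product of the last two factors is as follows:
\[
\begin{array}{c|cccc}
I&\{1,2\},\{3,4\}&\{1,3\},\{2,4\}&\{1,4\},\{2,3\}&|I|=3\\ \hline
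T&\mu_1^2&\theta\mu_2&\theta\mu_1^2&\theta\mu_1\mu_2\\
T'&\theta\mu_2&\mu_1^2&\theta\mu_1^2&\theta\mu_1\mu_2
\end{array}
\]
The two rows are equal.

{\em The case $r=2$.} Write the states as $\pm1$. It suffices to match the expected product of the states over each set $Z$ of at most $J$ leaves. This is zero if $|Z|$ is odd. If $|Z|$ is even, it is the expected product of the retentions over those edges that have an odd number of members of $Z$ on each side.

In each level of an arm, the number of such edges is at most $J$, and it has the same parity as the number of members of $Z$ in that arm. Let $I$ be the set of arms in which this number is odd, so that $|I|\in\{0,2,4\}$. By ($*$), the expectation factorizes as in the previous case. For $|I|=2$, the table applies. For $|I|=0$ and $|I|=4$ the central edge is not used, and the factors are $1$ and $\mu_2^2$, respectively, on both trees.
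\end{proof}

\begin{lemma}\label{lower}
Suppose that $g>\gK$ and that $[f,g]$ is not recoverable. With $J$ as in Lemma~\ref{mimic}, we have $\kN(n)\ge c\,n^{(J+1)\alpha}$ for large $n$, where $c>0$ does not depend on $n$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the pattern distributions of Lemma~\ref{mimic}, and let $M$ be the number of leaves of its trees. Every pattern has positive probability, because all pendant edges may be closed.

In both trees, replace each leaf by the root of an independent copy of the mixture on $B_h$ from Lemma~\ref{decay}. This gives mixtures on two different binary trees with $Mm2^h$ leaves. With respect to $\nu^{\otimes M}$, the first pattern distribution has density
\[
G=\sum_{x\in\{1,\dots,r\}^M}P(x)\prod_{i=1}^M\bigl(1+D^{(i)}_{x_i}\bigr).
\]
The second has the corresponding density $G'$, with $P'$ in place of $P$. The products are non-negative and sum over $x$ to $r^M$. So $G'\ge r^M\min_xP'(x)$, a positive constant that does not depend on $h$.

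Expand the products. The terms that involve at most $J$ copies of $B_h$ cancel in $G-G'$, by Lemma~\ref{mimic}. Thus
\[
G-G'=\sum_{|I|>J}\ \sum_x\bigl(P(x)-P'(x)\bigr)\prod_{i\in I}D^{(i)}_{x_i}.
\]
The product indexed by $I$ has $L^2$ norm $\chi_h^{|I|/2}$, and $M$ is fixed. Hence the $\chi^2$ divergence between the two pattern distributions satisfies
\[
d:=\EE_{\nu^{\otimes M}}\frac{(G-G')^2}{G'}\le C\chi_h^{J+1}\le C'2^{-(J+1)\alpha h}.
\]

Given a large $n$, choose $h$ with $Mm2^h\le n<Mm2^{h+1}$. Bring the number of leaves up to $n$ by attaching one fixed rooted tree, with all lengths $g$, at the same leaf of both trees. This applies the same random transformation to both pattern distributions, so it cannot increase their divergence.

Now draw the branch lengths independently at each of $k$ sites from the relevant mixture. A method that succeeds with probability at least $3/4$ for every NCM choice of lengths does so under both of these models. The variational distance between the two laws of the data is therefore at least $1/2$. But it is at most $\frac12\sqrt{(1+d)^k-1}$. So $kd\ge\log2$, which proves the lemma.
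\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $h=\lceil\log_2n\rceil$. We have $1-e^{-f}\ge\theta f$. So, for $r\ge3$, Lemma~\ref{upper} with $\delta=1/4$ gives
\begin{equation}\label{master}
\kN(n)\le Cf^{-2}a_h^{-8}\log n,
\end{equation}
where $C$ depends only on $r$ and $g$.

{\em Part (i):} By Lemma~\ref{rates}, $a_h$ is bounded below by a positive constant depending only on $r$ and $g$. Thus $[f,g]$ is recoverable, and \eqref{master} gives the upper bound. The lower bound is Lemma~\ref{fano}.

{\em Part (ii):} If $[f,g]$ is recoverable, apply \eqref{master} and Lemma~\ref{fano}. Otherwise, the upper bound follows from \eqref{master} and the third case of Lemma~\ref{rates}. The lower bound is Lemma~\ref{lower} with $J=3$.

{\em Part (iii):} Apply \eqref{master} and the second case of Lemma~\ref{rates}.

{\em Part (iv):} By (N2), the interval $[f,g]$ is not recoverable. Apply Lemma~\ref{lower} with $J$ so large that $(J+1)\alpha>p$. \qed

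\medskip
Corollary~\ref{jc} follows from parts (i)--(iii) and (N3).

\subsection{Proof of Proposition \ref{cm}}

We keep the acceptance rule (A1)--(A2) and change only the meaning of `supported'. Let $h=\lceil\log_2n\rceil$.

For a quadruple of clades of $T$, put $\rho_{ij}=\EE\kappa(Y_i,Y_j)$. Under CM this is the same at every site. It equals $\eta_i\eta_j$ times the product of the retentions on the path between the roots of $A_i$ and $A_j$. Put
\[
\Delta=\rho_{12}\rho_{34}-\rho_{13}\rho_{24},\qquad H=\eta_1\eta_2\eta_3\eta_4\geq a_h^4,\qquad\beta=\theta^8(1-e^{-2f}).
\]
Then $\Delta\le0$ if the quadruple is not displayed, and $\Delta\ge\beta H$ if it is short.

Estimate each $\rho_{ij}$ by the corresponding average over the sites, again averaging out the randomization. Let $\epsilon=\beta a_h^2/17$. Call a quadruple supported if the expression for $\Delta$ is positive for all values of its four arguments within $\epsilon$ of their estimates.

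By Hoeffding's inequality, $O(\epsilon^{-2}\log n)$ sites ensure that, with probability at least $3/4$, the estimates for all pairs of disjoint clades of $T$ are within $\epsilon$ of their means. On this event, $T$ satisfies (A1). Also $0\le\rho_{ij}\le\eta_i\eta_j\le H/a_h^2$. So moving each argument by at most $2\epsilon$ from its true value changes $\Delta$ by at most
\[
8\epsilon H/a_h^2+8\epsilon^2<\beta H.
\]
Hence $T$ satisfies (A2) as well. By Lemma~\ref{unique}, we conclude that $\kC(n)\le Ca_h^{-4}\log n$, and Lemma~\ref{rates} completes the proof. \qed

\end{document}
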